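\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\IU}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Monotonicity of Structured Damping in Weakly Nonsymmetric Second-Order Systems with Applications to Lossy Power Grids}
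\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gholami and Sun proved that additional damping creates no new eigenvalue on the imaginary axis at an equilibrium of $M\ddot x+D\dot x+f(x)=0$, provided that $M$ and the Jacobian $L$ of $f$ are symmetric. We replace symmetry by an inequality. For diagonal damping in dimension $n$, monotonicity holds if, for every $s>0$, the skew-symmetric part of $L-sM$ has norm at most $1/(8n^2)$ times an explicit margin. The nonnegative damping coefficients are arbitrary, and the symmetric theorem follows as a special case. For a symmetric system with diagonal damping, the margin determines, within the factor $8n^2+1$, the size of the smallest perturbation of $L$ that destroys monotonicity. The analogous statement holds for every finite spanning family of dampers, and this size is positive for almost every symmetric system. Some restriction on the damping is unavoidable: for symmetric $M$, we find all $L$ that are monotone over the whole positive semidefinite cone, and the nonsymmetric ones form two degenerate families. Finally, we consider swing equations on a connected graph with positive synchronizing coefficients. Given a lossless Jacobian, for almost every choice of inertias, all sufficiently close lossy Jacobians on the same graph are stable for every nonzero diagonal damping.
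\end{abstract}

\noindent\textbf{Key words.} Second-order systems, damping, nonconservative forces, hyperbolicity, lossy swing equations.

\section{Introduction}

This paper concerns equilibria of
\begin{equation}\label{eq:ode}
M\ddot x+D\dot x+f(x)=0,\qquad x\in\R^n,\quad n\ge2,
\end{equation}
with a nonsingular inertia matrix $M$, a symmetric positive semidefinite (PSD) damping matrix $D$, and $f$ of class $C^1$. If $f(x_0)=0$ and $L=\nabla f(x_0)$, then the linearization in the variables $(x,\dot x)$ has the matrix
\begin{equation}\label{eq:J}
J(D)=\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix}.
\end{equation}
Let $\cC(D)$ be the set of eigenvalues of $J(D)$ with zero real part. The main theorem of Gholami and Sun \cite[Section 3]{GS} states that, if $M$ and $L$ are symmetric, then
\begin{equation}\label{eq:mono}
0\preceq D_I\preceq D_{II}\quad\Longrightarrow\quad\cC(D_{II})\subseteq\cC(D_I).
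\end{equation}

The motivating example is the swing model of a power grid,
\begin{equation}\label{eq:swing}
m_j\ddot\delta_j+d_j\dot\delta_j=P_{m_j}-\sum_{k=1}^nV_jV_kY_{jk}\cos(\theta_{jk}-\delta_j+\delta_k),\qquad j=1,\dots,n,
\end{equation}
in which we absorb the synchronous speed into $m_j$ and $d_j$. Here $L$ is symmetric for lossless lines, but transfer conductances generally destroy this symmetry, however small they are. On the other hand, $D$ is always diagonal. We ask how much asymmetry \eqref{eq:mono} tolerates when the damping has such a structure.

Continuity of eigenvalues does not answer this question. The damping coefficients range over a noncompact set, and eigenvalues approach the imaginary axis when some coefficients tend to zero and others to infinity. We need one tolerance that serves all of these regimes.

\subsection{Literature Review}

For symmetric systems, the link between semidefinite damping, observability, and the location of the spectrum is classical \cite{Wimmer,BB}. Koerts et al.\ \cite{Koerts} study symmetric networks with undamped nodes. Ginzburg-Ganz et al.\ \cite{GLBW} count the unstable eigenvalues of lossless grids with positive definite damping, and give a criterion for a nonsymmetric Jacobian when $D$ is a multiple of $M$.

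With nonsymmetric $L$, damping can destabilize. This is Ziegler's paradox, surveyed in \cite{KV}, and \cite{GS} contains a nonsymmetric counterexample to \eqref{eq:mono}. Kirillov and Seyranian \cite{KS} determine which small velocity-dependent forces stabilize a circulatory system. Local stability of lossy swing equations was investigated by Skar \cite{Skar}. The certificates in \cite{GS2,GS3} require $d_j^2\ge2m_jL_{jj}$ and thus bound every damping coefficient from below.

The closest matrix theory is that of $D$-stability \cite{Kushel}, which involves the nonsingularity of $A+\IU D$ for all positive diagonal $D$. Its robust version was studied by Hartfiel \cite{Hartfiel} and Abed \cite{Abed}, and recently by Casasanta and Simpson-Porco \cite{CS}. Examining the limits $d_j\to0$ and $d_j\to\infty$ through principal submatrices is a familiar idea there. Those results concern a stable, hence nonsingular, matrix. Our matrices $L-sM$ pass through singular and indefinite values as $s$ varies. We know of no earlier tolerance for asymmetry in \eqref{eq:mono} that is uniform in the damping coefficients. One ingredient of our proof is a pivoting lemma of Mehrmann and Poloni \cite{MP}.

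\subsection{Contributions}

\begin{enumerate}
\item We prove \eqref{eq:mono} for nonsymmetric $M$ and $L$ whenever $D_{II}$ is comparable to a diagonal matrix and the skew part of $L-sM$ satisfies an explicit bound (Theorem~\ref{thm:main}). The theorem of \cite{GS} is the case of zero skew part. The proof rests on a new matrix perturbation result (Theorem~\ref{thm:matrix}).

\item For a symmetric system with a finite spanning family of dampers, we determine the distance from $L$ to the loss of monotonicity, up to a factor that depends only on the family. This distance is generically positive (Theorem~\ref{thm:radius}). For symmetric $M$ and unrestricted PSD damping, we give a necessary and sufficient condition for \eqref{eq:mono} (Theorem~\ref{thm:full}).

\item For a connected lossless grid with positive synchronizing coefficients and generic inertias, we show that sufficiently small losses preserve stability for all nonzero diagonal dampings at once (Theorem~\ref{thm:grid}). We also give a counterexample to the assertion in \cite{GS} about lossy three-generator systems with one undamped generator.
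\end{enumerate}

\subsection{Organization}

Section~\ref{sec:back} sets up the problem and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:limits} examines its sharpness. Sections~\ref{sec:grid} and~\ref{sec:ex} treat power grids, and Section~\ref{sec:concl} lists open points. Three auxiliary proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{Notations}

We write $\cN=\{1,\dots,n\}$, $\Sym^n$ for the real symmetric matrices, and $\Sym^n_+$ for the PSD ones. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. Kernels are taken in $\C^n$. The submatrix of $A$ with rows $\alpha$ and columns $\alpha'$ is $A[\alpha,\alpha']$, and $A[\alpha]=A[\alpha,\alpha]$. Subvectors are denoted by $v[\alpha]$. The skew part of a real matrix is $K(A)=(A-A^\top)/2$. For $\kappa\ge1$, put
\[
\cD_\kappa=\{D\in\Sym^n:\ \kappa^{-1}\Delta\preceq D\preceq\kappa\Delta\text{ for some diagonal }\Delta\succeq0\}.
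\]
Thus $\cD_1$ is the cone of diagonal dampings, and every positive definite matrix lies in some $\cD_\kappa$.

\subsection{Problem Statement}

We call $(M,L)$ \emph{monotone on} a set $\cD\subseteq\Sym^n_+$ if \eqref{eq:mono} holds for all $D_I,D_{II}\in\cD$. We address three questions.
\begin{enumerate}[(i)]
\item How much asymmetry is compatible with monotonicity on $\cD_\kappa$?
\item How far is a symmetric pair from losing monotonicity for a given set of dampers?
\item For symmetric $M$, which pairs are monotone on all of $\Sym^n_+$?
\end{enumerate}

The eigenvectors of \eqref{eq:J} for $\lambda$ are the vectors $(v,\lambda v)$ with $v\neq0$ and $(\lambda^2M+\lambda D+L)v=0$. The eigenvectors for $\lambda=0$ therefore do not depend on $D$, and for $s>0$,
\begin{equation}\label{eq:pencil}
\pm\IU\sqrt s\in\cC(D)\iff\det\bigl(L-sM+\IU\sqrt s\,D\bigr)=0.
\end{equation}

We use two elementary facts about $A+\IU D$ with $A$ real and $D\in\Sym^n_+$. First, if $(A+\IU D)v=0$ and $v=x+\IU y$ with $x,y$ real, then the imaginary part of $v^*(A+\IU D)v=0$ gives the power balance
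\begin{equation}\label{eq:balance}
v^*Dv=-2x^\top K(A)y.
\end{equation}
Second, let $v=x+\IU y$ be any vector with $x,y$ linearly independent. Define $A_{v,D}$ as the real matrix that maps $x$ to $Dy$, maps $y$ to $-Dx$, and agrees with $A$ on $\{x,y\}^\perp$. Then $(A_{v,D}+\IU D)v=0$. This matrix depends continuously on $D$, and it equals $A$ if $(A+\IU D)v=0$.

\section{Monotonic Effect of Damping without Symmetry}\label{sec:main}

The tolerance is measured by the following quantity.

\begin{definition}[margin]
For $A\in\R^{n\times n}$, let
\[
\gamma(A)=\min\bigl\{\sigma_{\min}\bigl(A[\alpha\cup\{j\},\alpha]\bigr):\ \emptyset\ne\alpha\subsetneq\cN,\ j\notin\alpha\bigr\},
\]
where $\sigma_{\min}(X)=\min_{|u|=1}|Xu|$.
\end{definition}

Clearly $|\gamma(A)-\gamma(A')|\le\|A-A'\|$. The margin of $L-sM$ vanishes exactly when we can lock some coordinates so that the remaining undamped system has a mode of frequency $\sqrt s$ with a node at a free coordinate $j$. A damper at $j$ cannot act on such a mode.

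The next lemma is a form of the bound in \cite{MP} for permuted graph bases of Lagrangian subspaces. Appendix~\ref{app:pivot} recalls its short proof.

\begin{lemma}[bounded pivot]\label{lem:pivot}
For every $T\in\Sym^m$ there is an index set $\alpha$ with the following property. For $z\in\C^m$, put $(p_l,q_l)=((Tz)_l,z_l)$ if $l\in\alpha$, and $(p_l,q_l)=(z_l,-(Tz)_l)$ otherwise. Then $|q|\le\sqrt2\,m|p|$. In particular, the map $z\mapsto p$ is bijective.
\end{lemma}

We can now prove the matrix result behind the main theorem.

\begin{theorem}\label{thm:matrix}
Let $A\in\R^{n\times n}$ and $\kappa\ge1$ satisfy $8\kappa n^2\|K(A)\|\le\gamma(A)$. Then
\[
\ker(A+\IU D)=\ker A\cap\ker D\qquad\text{for all }D\in\cD_\kappa.
\]
If moreover $\gamma(A)>0$ and $D\ne0$, then $A+\IU D$ is nonsingular.
\end{theorem}

\begin{proof}
Write $K=K(A)$, and let $\kappa^{-1}\Delta\preceq D\preceq\kappa\Delta$ with $\Delta=\diag(d_1,\dots,d_n)\succeq0$. Let $(A+\IU D)v=0$ with $v=x+\IU y$. If $v^*Dv=0$, then $Dv=0$ and $Av=0$. Suppose instead that $v^*Dv>0$. By \eqref{eq:balance}, $K\ne0$ and $x,y$ are linearly independent. Without using the hypothesis on $\gamma(A)$, we shall prove
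\begin{equation}\label{eq:goal}
\gamma(A)\le(8n^2-10n+2)\,\kappa\|K\|,
\end{equation}
which contradicts that hypothesis. It suffices to prove \eqref{eq:goal} when $\Delta\succ0$. Indeed, we can then apply it to $\Delta+\varepsilon I$, $D+\varepsilon I$, and $A_{v,D+\varepsilon I}$, and let $\varepsilon\downarrow0$.

\smallskip\noindent\textbf{Step 1: we move the skew part to two coordinates.}
Relabel the coordinates so that $\mu=x_1y_2-x_2y_1$ has the largest modulus among the $2\times2$ minors of $[x\ \ y]$. By the Cauchy--Binet formula, the parallelogram spanned by $x$ and $y$ has area at most $n|\mu|/\sqrt2$. Since $K$ is skew, $|x^\top Ky|$ is at most $\|K\|$ times this area. Hence $\tau=x^\top Ky/\mu$ satisfies
\begin{equation}\label{eq:tau}
|\tau|\le n\|K\|/\sqrt2.
\end{equation}
Put $K'=\tau(e_1e_2^\top-e_2e_1^\top)$ and $N=K-K'$. Let $\Pi$ be the orthogonal projector onto the span of $x,y$. Since $N$ is skew and $x^\top Ny=0$, we have $\Pi N\Pi=0$. Define
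\[
A'=A-N+(N\Pi-\Pi N).
\]
The matrix in parentheses is symmetric, and $A-A'=N(I-\Pi)+\Pi N$. Therefore
\begin{equation}\label{eq:Aprime}
K(A')=K',\qquad(A'+\IU D)v=0,\qquad\|A-A'\|\le2\|K\|+2|\tau|.
\end{equation}

Let $\xi=(v_1,v_2)^\top$. Multiply $v$ by a complex number so that $\xi^\top\xi\ge0$ and $|\re\xi|=1$. Because $\mu\ne0$, this gives
\[
\xi=a+\IU tb,\qquad a,b\in\R^2\text{ orthonormal},\qquad0<t\le1.
\]
Identity \eqref{eq:balance} for $A'$ now reads $h:=v^*Dv=2|\tau|t$.

\smallskip\noindent\textbf{Step 2: we eliminate the other coordinates.}
Let $O=\{3,\dots,n\}$, which may be empty. Apply Lemma~\ref{lem:pivot} to the symmetric matrix $\Delta[O]^{-1/2}A'[O]\Delta[O]^{-1/2}$, and let $\alpha$ be the resulting index set together with $1$ and $2$. Define real $n\times n$ matrices $P,Q$ by
\[
\bigl((Pu)_l,(Qu)_l\bigr)=
\begin{cases}
\bigl(d_l^{-1/2}(A'u)_l,\ d_l^{1/2}u_l\bigr),&l\in\alpha,\\[2pt]
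\bigl(d_l^{1/2}u_l,\ -d_l^{-1/2}(A'u)_l\bigr),&l\notin\alpha.
\end{cases}
\]
The spectrum of $H=\Delta^{-1/2}D\Delta^{-1/2}$ lies in $[\kappa^{-1},\kappa]$, so $I+H^2\preceq2\kappa H$. As $A'v=-\IU Dv$, it follows that
\begin{equation}\label{eq:energy}
|Pv|^2+|Qv|^2=|\Delta^{1/2}v|^2+|H\Delta^{1/2}v|^2\le2\kappa h.
\end{equation}

On the space of vectors $z$ with $z_1=z_2=0$, Lemma~\ref{lem:pivot} shows that $z\mapsto(Pz)[O]$ is bijective and that
\begin{equation}\label{eq:pivot}
|Qz|\le\sqrt2\,(n-2)\,|(Pz)[O]|.
\end{equation}
Consequently there is a unique $U\in\R^{n\times2}$ whose first two rows form the identity and for which the rows of $PU$ in $O$ vanish. In other words, $U$ vanishes in the rows outside $\alpha$, and $A'U$ vanishes in the rows in $\alpha\cap O$.

Let $B\in\R^{2\times2}$ consist of the first two rows of $A'U$. Let $\Phi=QU$, with rows $\phi_1^\top,\dots,\phi_n^\top$. The vanishing just described gives $B=U^\top A'U=\Phi^\top PU$. In particular,
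\begin{equation}\label{eq:skewB}
\|B-B^\top\|=2|\tau|.
\end{equation}

Put $z=v-U\xi$ and $c=Pv$. Then $z_1=z_2=0$ and $(Pz)[O]=c[O]$. For every $u$, the definition of $P$ and $Q$ yields
\[
(Qu)^\top Pz-(Qz)^\top Pu=u^\top A'z-z^\top A'u=2u^\top K'z=0.
\]
If $u$ is a column of $U$, then $Qz$ and $Pu$ have disjoint supports. Hence $\Phi^\top Pz=0$, that is,
\begin{equation}\label{eq:Bxi}
B\xi=\sum_{l=1}^nc_l\phi_l.
\end{equation}

Set $\Sigma=\sum_l|c_l|\,|\phi_l^\top a|$. We have $|\phi_l^\top a|\le|\phi_l^\top\xi|$ and $\Phi\xi=Qv-Qz$. The Cauchy--Schwarz inequality, \eqref{eq:pivot}, and \eqref{eq:energy} give
\[
\Sigma\le|Pv|\,|Qv|+\sqrt2\,(n-2)|Pv|^2\le\bigl(1+2\sqrt2\,(n-2)\bigr)\kappa h.
\]
Since $h=2|\tau|t$,
\begin{equation}\label{eq:Sigma}
\Sigma/t\le\bigl(2+4\sqrt2\,(n-2)\bigr)\kappa|\tau|.
\end{equation}

\smallskip\noindent\textbf{Step 3: we bound the margin.}
Fix $l$, let $\eta\in\R^2$ be orthogonal to $\phi_l$, and put $u=U\eta$. Then $u$ is supported on $\alpha$, $|u|\ge|\eta|$, $|(A'u)[\alpha]|=|B\eta|$, and $(Qu)_l=0$. If $l\in\alpha$, then $u_l=0$, and $u$ is a test vector for $A'[\alpha,\alpha\setminus\{l\}]$. If $l\notin\alpha$, then $(A'u)_l=0$, and $u$ is a test vector for $A'[\alpha\cup\{l\},\alpha]$. In both cases $\gamma(A')|\eta|\le|B\eta|$. The choice $\eta=(\phi_l^\top b)a-(\phi_l^\top a)b$ has $|\eta|=|\phi_l|$ and gives
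\begin{equation}\label{eq:each}
\bigl(\gamma(A')-|Ba|\bigr)|\phi_l|\le|Bb|\,|\phi_l^\top a|,\qquad l=1,\dots,n.
\end{equation}

We claim that $\gamma(A')\le|Ba|+\Sigma/t$. We may assume $\gamma(A')>|Ba|$. Then $Bb\ne0$, by \eqref{eq:each} and $\phi_1\ne0$. By \eqref{eq:Bxi}, $t|Bb|\le|B\xi|\le\sum_l|c_l||\phi_l|$. Multiplying \eqref{eq:each} by $|c_l|$ and summing, we obtain
\[
\bigl(\gamma(A')-|Ba|\bigr)\,t|Bb|\le|Bb|\,\Sigma,
\]
which proves the claim.

Next, $t\le1$ and \eqref{eq:Bxi} imply $t|B^\top a|\le|a^\top B\xi|\le\Sigma$. With \eqref{eq:skewB}, this gives $|Ba|\le\Sigma/t+2|\tau|$. Thus $\gamma(A')\le2\Sigma/t+2|\tau|$. By \eqref{eq:Aprime}, \eqref{eq:Sigma}, and \eqref{eq:tau},
\[
\gamma(A)\le\bigl(8+8\sqrt2\,(n-2)\bigr)\kappa|\tau|+2\|K\|\le\bigl(8n(n-2)+4\sqrt2\,n+2\bigr)\kappa\|K\|.
\]
This implies \eqref{eq:goal} and establishes the kernel identity.

Finally, let $D\ne0$ and $v\in\ker A\cap\ker D$. Then $\Delta\neq0$ and $\Delta v=0$, so $v_j=0$ for some $j$. If $\gamma(A)>0$, then $A[\cN,\cN\setminus\{j\}]$ is injective, and $v=0$.
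\end{proof}

\begin{theorem}[monotonicity without symmetry]\label{thm:main}
Let $M,L\in\R^{n\times n}$ with $M$ nonsingular, and let $\kappa\ge1$. Suppose that
\begin{equation}\label{eq:test}
8\kappa n^2\,\|K(L-sM)\|\le\gamma(L-sM)\qquad\text{for all }s>0.
\end{equation}
If $D_{II}\in\cD_\kappa$ and $0\preceq D_I\preceq D_{II}$, then $\cC(D_{II})\subseteq\cC(D_I)$. Moreover, for each $\lambda\in\cC(D_{II})$, the eigenspace of $J(D_{II})$ is contained in that of $J(D_I)$.

If in addition $\gamma(L-sM)>0$ for all $s>0$, then $\cC(D)\subseteq\{0\}$ for every nonzero $D\in\cD_\kappa$.
\end{theorem}

\begin{proof}
The case $\lambda=0$ is clear, and by conjugation we may take $\lambda=\IU\sqrt s$ with $s>0$. Let $(v,\lambda v)$ be an eigenvector of $J(D_{II})$. Theorem~\ref{thm:matrix}, applied to $L-sM$ and $\sqrt s\,D_{II}$, gives $(L-sM)v=0$ and $D_{II}v=0$. Then $0\le v^*D_Iv\le v^*D_{II}v=0$, so $D_Iv=0$. Hence $(v,\lambda v)$ is an eigenvector of $J(D_I)$. The last assertion follows from \eqref{eq:pencil} and the second part of Theorem~\ref{thm:matrix}.
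\end{proof}

\begin{remark}\label{rem:GS}
If $M$ and $L$ are symmetric, then \eqref{eq:test} holds in every orthonormal basis. Any $D_{II}\in\Sym^n_+$ is diagonal in one such basis. Theorem~\ref{thm:main} therefore contains the full monotonicity theorem of \cite{GS}.
\end{remark}

\section{Limits of the Monotonic Effect}\label{sec:limits}

\subsection{Distance to the Loss of Monotonicity}

Let $\cB=\{b_1,\dots,b_m\}$ be a set of nonzero vectors that spans $\R^n$. We regard them as dampers with adjustable coefficients and put
\[
\cD_\cB=\Bigl\{\textstyle\sum_kd_kb_kb_k^\top:\ d_1,\dots,d_m\ge0\Bigr\}.
\]
Every finitely generated cone of PSD matrices is contained in a cone of this form. A \emph{flat} is a subspace spanned by a subset of $\cB$, possibly the empty one. Define
\[
\gamma_\cB(A)=\min\bigl\{\dist(Ax,F):\ F\subsetneq F'\text{ flats},\ x\in\R^n,\ x\perp F',\ |x|=1\bigr\}.
\]
This function is $1$-Lipschitz in $A$. For the standard basis, $\cD_\cB=\cD_1$ and $\gamma_\cB=\gamma$. The next lemma is proved in Appendix~\ref{app:zero}.

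\begin{lemma}\label{lem:zero}
If $A\in\Sym^n$ and $\gamma_\cB(A)=0$, then every neighborhood of $A$ contains a nonsingular real matrix $A'$ such that $A'+\IU D$ is singular for some $D\in\cD_\cB$.
\end{lemma}

\begin{theorem}[monotonicity radius]\label{thm:radius}
For $M,L\in\Sym^n$ with $M$ nonsingular, let
\begin{align*}
\Gamma&=\inf_{s>0}\gamma_\cB(L-sM),\\
\rho&=\inf\bigl\{\|E\|:\ E\in\R^{n\times n},\ (M,L+E)\text{ is not monotone on }\cD_\cB\bigr\}.
\end{align*}
\begin{enumerate}[(i)]
\item There is a constant $C_\cB$, depending only on $\cB$, such that
\[
\frac{\Gamma}{C_\cB+1}\le\rho\le\Gamma.
\]
For diagonal damping one can take $C_\cB=8n^2$.
\item We have $\Gamma>0$ for all $(M,L)$ outside a closed null subset of $\Sym^n\times\Sym^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $D=\sum_kd_kb_kb_k^\top$, with the dampers ordered so that $d_1\ge\dots\ge d_m$. Keep each vector that is not in the span of its predecessors. The kept vectors are the columns of a nonsingular matrix $R$, and their coefficients form a diagonal matrix $\Delta$. The vector $c_k=R^{-1}b_k$ is supported on coordinates where the entry of $\Delta$ is at least $d_k$. Hence $d_kc_kc_k^\top\preceq|c_k|^2\Delta$, and
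\[
\Delta\preceq R^{-1}DR^{-\top}\preceq\kappa_R\Delta,\qquad\kappa_R=\textstyle\sum_k|c_k|^2.
\]
Let $C_\cB$ be the maximum of $8\kappa_Rn^2\|R\|^2\|R^{-1}\|^2$ over the finitely many possible $R$. For diagonal damping, use $R=I$ and $\kappa_R=1$ instead.

For real $A$, put $\tilde A=R^{-1}AR^{-\top}$. Then
\begin{equation}\label{eq:basis}
\|K(\tilde A)\|\le\|R^{-1}\|^2\|K(A)\|,\qquad\gamma_\cB(A)\le\|R\|^2\gamma(\tilde A).
\end{equation}
To see the second inequality, let $\alpha$, $j$, and a real unit vector $u$ supported on $\alpha$ attain $\gamma(\tilde A)$. Let $F'$ and $F$ be spanned by the columns of $R$ outside $\alpha$ and outside $\alpha\cup\{j\}$, respectively. Then $x=R^{-\top}u$ satisfies $x\perp F'$, $|x|\ge1/\|R\|$, and $\dist(Ax,F)\le\|R\|\gamma(\tilde A)$.

Now let $\|E\|\le\Gamma/(C_\cB+1)$ and $A=L+E-sM$ with $s>0$. We have
\[
\gamma_\cB(A)\ge\Gamma-\|E\|\ge C_\cB\|E\|\ge C_\cB\|K(A)\|.
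\]
By \eqref{eq:basis}, Theorem~\ref{thm:matrix} applies to $\tilde A$ and $R^{-1}DR^{-\top}$. Thus $\ker(A+\IU D)=\ker A\cap\ker D$ for every $D\in\cD_\cB$. Monotonicity follows as in the proof of Theorem~\ref{thm:main}.

\emph{Upper bound.} Fix $s>0$, and let $x,F,F'$ attain $\gamma_\cB(L-sM)$. Let $r$ be the component of $(L-sM)x$ orthogonal to $F$. A multiple of a reflection gives $E\in\Sym^n$ with $Ex=-r$ and $\|E\|=|r|$. Then $\gamma_\cB(L+E-sM)=0$. Take $A'$ and $D$ from Lemma~\ref{lem:zero}. By \eqref{eq:pencil}, the pair $(M,A'+sM)$ violates \eqref{eq:mono} with $D_I=0$ and $D_{II}=D/\sqrt s$. As $A'+sM$ can be arbitrarily close to $L+E$, we get $\rho\le\gamma_\cB(L-sM)$.

\emph{Genericity.} Let $Z$ be the set of symmetric pairs for which $\gamma_\cB((1-\theta)L-\theta M)=0$ for some $\theta\in[0,1]$. It is closed. Outside $Z$ we have $\Gamma>0$, by compactness of $[0,1]$ and homogeneity of $\gamma_\cB$.

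Fix flats $F\subsetneq F'\neq\R^n$ with $\dim F=k$. The number $\theta$ and a unit vector $x\perp F'$ involve at most $n-k-1$ parameters. For each choice, the condition $((1-\theta)L-\theta M)x\in F$ imposes $n-k$ independent linear equations on $(M,L)$. So $Z$ is a finite union of semialgebraic sets of positive codimension, and it has measure zero.
\end{proof}

\begin{remark}
For diagonal damping and $M\succ0$, Theorem~\ref{thm:radius} says that $\rho>0$ if and only if there are no $s\ge0$, $\alpha\neq\emptyset$, and $j\notin\alpha$ for which $A=L-sM$ has both $A[\alpha]$ and $A[\alpha\cup\{j\}]$ singular. This is strict interlacing of the frequencies of the locked subsystems. Indeed, $\gamma(L-sM)\to\infty$ as $s\to\infty$, and $\gamma(A)=0$ produces such a singular pair. Conversely, real null vectors $u,u'$ of the two submatrices, padded with zeros, satisfy $0=u'^\top Au=u'_j(Au)_j$. One of them therefore shows that $\gamma(A)=0$.
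\end{remark}

\subsection{Necessary and Sufficient Conditions for Unrestricted Damping}

The next theorem shows why the damping must be restricted in the results above. It is in the spirit of the characterization of $H$-stable matrices \cite{Carlson}.

\begin{theorem}\label{thm:full}
Let $M\in\Sym^n$ be nonsingular and $L\in\R^{n\times n}$. The pair $(M,L)$ is monotone on $\Sym^n_+$ if and only if one of the following holds:
\begin{enumerate}[(a)]
\item $L$ is symmetric;
\item $\epsilon M\succ0$ and $\epsilon(L+L^\top)\preceq0$ for some $\epsilon\in\{1,-1\}$;
\item $n=2$ and $\det(L-sM)\le0$ for all $s>0$.
\end{enumerate}
In particular, if $M\succ0$ and $x^\top Lx>0$ for some real $x$, then symmetry of $L$ is necessary.
\end{theorem}

\begin{proof}
For $s>0$ write $A=L-sM=S+K$, where $S=S(s)$ is symmetric and $K=K(L)$.

\emph{Sufficiency.} Case (a) is Remark~\ref{rem:GS}. In case (b), $S$ is definite, so $\re v^*(A+\IU D)v\ne0$ for $v\ne0$. In case (c),
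\[
\det(A+\IU D)=\det A-\det D+\IU\tr(\adj(A)D).
\]
If this vanishes for some $D\succeq0$, then each of its three terms vanishes. In particular $D$ has rank at most one, so every $D'$ with $0\preceq D'\preceq D$ is a multiple of $D$. Hence $\det(A+\IU D')=0$.

\emph{Necessity.} Let the pair be monotone and $K\ne0$. We first show that, for all $s>0$ and real $x,y$,
\begin{equation}\label{eq:iso}
x^\top Sx=y^\top Sy=0\quad\Longrightarrow\quad|x^\top Ky|\le|x^\top Sy|.
\end{equation}
Otherwise, after replacing $y$ by $-y$ if needed, both $g_1=-x^\top Ay$ and $g_2=y^\top Ax$ are positive. Let $\Pi$ project orthogonally onto the span of $x,y$, and put
\[
D=g_1^{-1}(Ay)(Ay)^\top+g_2^{-1}(Ax)(Ax)^\top+I-\Pi.
\]
Then $D\succ0$, $Dx=-Ay$, and $Dy=Ax$, so $(A+\IU D)(x+\IU y)=0$. The polynomial $t\mapsto\det(A+\IU tD)$ has degree $n$ and is nonzero at some $t\in(0,1)$. This contradicts monotonicity and proves \eqref{eq:iso}.

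Suppose that $n\ge3$ and that $S$ is nonsingular and indefinite. Take a basis in which the form $S$ is diagonal with entries $\pm1$. Any two basis vectors belong to a triple $u_0,u_1,u_2$ of basis vectors in which $u_1,u_2$ have the sign opposite to that of $u_0$. The vectors $x(\varphi)=u_0+u_1\cos\varphi+u_2\sin\varphi$ satisfy $|x(\varphi)^\top Sx(\psi)|=1-\cos(\psi-\varphi)$. Divide \eqref{eq:iso} by $|\psi-\varphi|$ and let $\psi\to\varphi$. For every $\varphi$, we get
\[
0=x(\varphi)^\top Kx'(\varphi)=u_1^\top Ku_2+u_0^\top Ku_2\cos\varphi-u_0^\top Ku_1\sin\varphi.
\]
All three coefficients vanish, so $K=0$, a contradiction.

Suppose that $n=2$. If $\det S<0$, there is a basis $x,y$ with $x^\top Sx=y^\top Sy=0$. In this basis the bilinear form $A$ has determinant $(x^\top Ky)^2-(x^\top Sy)^2\le0$, so $\det A\le0$. Since $\det A=\det S+\|K\|^2$, the continuous function $\det S(s)$ avoids the interval $(-\|K\|^2,0)$. Hence either (c) holds or $\det S(s)\ge0$ for all $s>0$.

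Unless (c) holds, then, $S(s)$ is definite whenever it is nonsingular. Letting $s\to\infty$ shows that $M$ is definite. Since \eqref{eq:iso} is unchanged when $(M,L)$ is replaced by $(-M,-L)$, we may assume $M\succ0$. Let $s_0$ be the largest eigenvalue of $M^{-1}(L+L^\top)/2$. If $s_0>0$, then $S(s)$ is negative definite for $s>s_0$ and must be positive definite for $s$ slightly below $s_0$. Thus $S(s_0)=0$, and \eqref{eq:iso} gives $K=0$. Therefore $s_0\le0$, which is (b).

The last assertion follows because (c) forces $\det M<0$.
\end{proof}

\section{Impact of Damping in Lossy Power Systems}\label{sec:grid}

\subsection{Jacobian of Swing Equations}

Let the reduced network in \eqref{eq:swing} be a connected graph $G$ on $\cN$. At an equilibrium, its synchronizing coefficients are $w_{jk}=V_jV_kY_{jk}\sin(\theta_{jk}-\delta_j+\delta_k)$. Following \cite{GS}, we assume that they are positive in both directions on every edge. Then $L$ belongs to the set $\cL(G)$ of matrices with zero row sums whose off-diagonal entries $-w_{jk}$ are negative on the edges of $G$ and zero elsewhere. All proper principal minors of such a matrix are positive, by the matrix-tree theorem. In this section $M$ is positive diagonal.

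We say that $(M,L)$ is \emph{stable for all damping} if, for every nonzero $D\in\cD_1$, zero is a simple eigenvalue of $J(D)$ and all other eigenvalues have negative real part. The equilibrium is then locally exponentially stable once a reference angle is fixed.

\begin{lemma}\label{lem:stable}
Let $L\in\cL(G)$. If $\cC(D)\subseteq\{0\}$ for every nonzero $D\in\cD_1$, then $(M,L)$ is stable for all damping.
\end{lemma}

\begin{proof}
The polynomial $\lambda^{-1}\det(\lambda^2M+\lambda D+L)$ has fixed degree, and its value at zero is $\sum_jd_j\det L[\cN\setminus\{j\}]>0$. It thus has no root on the imaginary axis as $D$ ranges over the convex set $\cD_1\setminus\{0\}$, and it suffices to check one $D$. For $D=dM$, the eigenvalues of $J(D)$ solve $\lambda^2+d\lambda+\mu=0$, where $\mu$ is an eigenvalue of $M^{-1}L$. By Gershgorin's theorem, $\mu=0$ or $\re\mu>0$. For large $d$, all nonzero solutions have negative real part.
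\end{proof}

\subsection{Stability for All Damping Coefficients}

If $G$ is not complete, the margin vanishes for some $s$: take $\alpha=\{k\}$, a vertex $j$ not adjacent to $k$, and $s=L_{kk}/m_k$. Losses on existing lines do not change $G$, however, and a different condition suffices for such perturbations.

Call a nonempty set $\alpha\subseteq\cN$ \emph{connected} if it induces a connected subgraph. A symmetric pair $(M,L_0)$ with $L_0\in\cL(G)$ is \emph{separated} if, for each $s\ge0$, the matrix $(L_0-sM)[\alpha]$ is singular for at most one connected $\alpha$. The next lemma is proved in Appendix~\ref{app:sep}.

\begin{lemma}\label{lem:sep}
For every symmetric $L_0\in\cL(G)$, the pair $(M,L_0)$ is separated for Lebesgue almost every positive diagonal $M$.
\end{lemma}

\begin{theorem}[lossy power systems]\label{thm:grid}
Let $G$ be connected and let $M$ be positive diagonal.
\begin{enumerate}[(i)]
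\item If $L\in\cL(G)$ and $8n^2\|K(L)\|<\gamma(L-sM)$ for all $s>0$, then $(M,L)$ is stable for all damping.
\item If $L_0\in\cL(G)$ is symmetric and $(M,L_0)$ is separated, then there is $\varepsilon>0$ such that $(M,L)$ is stable for all damping whenever $L\in\cL(G)$ and $\|L-L_0\|<\varepsilon$.
\end{enumerate}
In both cases $(M,L)$ is monotone on $\cD_1$.
\end{theorem}

\begin{proof}
Stability for all damping implies monotonicity on $\cD_1$, because $0\in\cC(D)$ for every $D$. Part (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:stable}.

Suppose that (ii) fails. By Lemma~\ref{lem:stable} and \eqref{eq:pencil}, there are sequences of matrices $L\to L_0$ in $\cL(G)$, numbers $s>0$, nonzero matrices $D=\diag(d_l)\succeq0$, and unit vectors $v$ with
\[
(A+\IU D)v=0,\qquad A=L-sM.
\]
We suppress the sequence index. Note that $K=K(L)\to0$. The numbers $s$ are bounded, since $s\,v^*Mv=\re v^*Lv$. After passing to a subsequence, $s\to s_0\ge0$, $v\to v_0$, and the set $\alpha_0=\{l:d_l\le1\}$ is constant. Put $A_0=L_0-s_0M$.

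\smallskip\noindent\textbf{Step 1: the limiting mode.}
Let $w=Av=-\IU Dv$. Put $(p_l,q_l)=(w_l,v_l)$ for $l\in\alpha_0$, and $(p_l,q_l)=(v_l,w_l)$ otherwise. Then $|p_l|\le|q_l|$ and $|p_l||q_l|=d_l|v_l|^2$. By \eqref{eq:balance}, $|p|^2\le v^*Dv\le\|K\|\to0$. So $v_0$ vanishes outside $\alpha_0$, and $A_0v_0$ vanishes on $\alpha_0$. By separation, $v_0$ is supported on a single connected component $\alpha$ of $\alpha_0$, and $A_0[\alpha]$ is singular.

No nonzero null vector of $A_0[\alpha]$ has a zero entry, since a component of its support would be a second singular connected set. Let $\partial$ be the set of vertices outside $\alpha$ that are adjacent to $\alpha$. It is disjoint from $\alpha_0$. For $l\in\partial$ we have $(A_0v_0)_l\ne0$, since $A_0[\alpha\cup\{l\}]$ is nonsingular. Hence there is $c>0$ such that eventually $|q_l|\ge c$ on $\alpha\cup\partial$. With $r=\sum_{l\in\alpha\cup\partial}|p_l|$, we obtain
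\begin{equation}\label{eq:local}
cr\le\sum_{l\in\alpha\cup\partial}d_l|v_l|^2=-\im\sum_{l\in\alpha\cup\partial}\bar v_lw_l.
\end{equation}

\smallskip\noindent\textbf{Step 2: the local power balance.}
Let $a=v[\alpha]$, $z=v[\partial]$, and $\alpha^c=\cN\setminus\alpha$. Then $|z|\le r$. Since $L$ has graph $G$, the last sum in \eqref{eq:local} equals
\[
a^*A[\alpha]a+\bigl(a^*A[\alpha,\partial]z+z^*A[\partial,\alpha]a\bigr)+z^*A[\partial,\alpha^c]\,v[\alpha^c].
\]
The third term has modulus at most $\|A\|\,|v[\alpha^c]|\,r$, and $v[\alpha^c]\to0$. The imaginary part of the second term has modulus at most $2\|K\|r$.

For the first term, fix $j\in\alpha$ and change the phase of $v$ so that $a_j$ is real. This changes none of the three terms. We have $A[\alpha]a=w[\alpha]-A[\alpha,\partial]z=O(r)$. The real map $u\mapsto(A_0[\alpha]u,u_j)$ is injective and $A\to A_0$, so $\im a=O(r)$. Consequently $|\im a^*A[\alpha]a|\le2\|K\|\,|\im a|=O(\|K\|r)$.

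Thus \eqref{eq:local} gives $cr\le o(1)\,r$, and eventually $r=0$. For $l\in\partial$ this means $v_l=0$, hence $q_l=w_l=0$, which is impossible. So $\partial=\emptyset$ and $\alpha=\cN$. But then $Dv=0$ while no entry of $v$ vanishes. This contradicts $D\ne0$.
\end{proof}

\begin{remark}
If $WL$ is symmetric for a positive diagonal $W$, then monotonicity on $\cD_1$ already follows from \cite{GS} after multiplying the equations by $W$. Such a $W$ exists only if the product of the weights around each cycle is the same in both directions. When $G$ has a cycle, almost every $L$ in Theorem~\ref{thm:grid}(ii) violates this condition.
\end{remark}

\section{Illustrative Power System Examples}\label{sec:ex}

Consider three generators with $V_j=1$ and $\delta=(\pi/6,0,0)$, where $P_m$ is chosen to make $\delta$ an equilibrium. Let $Y_{12}=2$, $\theta_{12}=2\pi/3$, $Y_{13}=2/\sqrt3$, $Y_{23}=1$, and $\theta_{13}=\theta_{23}=\pi/2$, with $Y$ and $\theta$ symmetric. Then
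\[
L=\begin{bmatrix}3&-2&-1\\-1&2&-1\\-1&-1&2\end{bmatrix}.
\]
The two cycle products are $2$ and $1$, so no diagonal scaling makes $L$ symmetric.

Let $\chi_l$, $\chi_{jk}$, and $\chi$ be the principal minors of $L-sM$ of orders one, two, and three. In sums over $l$, the two other indices are called $j$ and $k$. With $\sqrt s\,D=\diag(t_1,t_2,t_3)$, the determinant in \eqref{eq:pencil} is
\begin{equation}\label{eq:p}
p=\chi-\sum_l\chi_lt_jt_k+\IU\Bigl(\sum_l\chi_{jk}t_l-t_1t_2t_3\Bigr).
\end{equation}

\subsection{Case 1}

Let $M=\diag(1,2,4)$. The asymmetry is too large for the test in Theorem~\ref{thm:grid}(i), but we can verify its conclusion directly. We have $\chi=-s(8s^2-36s+29)$ and
\[
\chi_{12}=2s^2-8s+4,\qquad\chi_{13}=4s^2-14s+5,\qquad\chi_{23}=8s^2-12s+3.
\]
Put $g_l=\chi_{jl}\chi_{kl}-\chi_l\chi$. Expanding \eqref{eq:p} gives
\[
|p|^2=\chi^2+(t_1t_2t_3)^2+\sum_l\bigl(\chi_{jk}^2t_l^2+\chi_l^2t_j^2t_k^2+2g_lt_jt_k+2w_{jk}w_{kj}t_jt_kt_l^2\bigr),
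\]
where $g_1=(4-s)(5-s)$, $g_2=(3-2s)(4-2s)$, and $g_3=(5-8s)(3-4s)$.

If all $g_l\ge0$, then $p\ne0$ for $D\ne0$, because $\chi$ shares no root with any $\chi_{jk}$. Otherwise exactly one $g_l$ is negative, and
\[
|p|^2\ge(\chi-\chi_lt_jt_k)^2+(\chi_{kl}t_j+\chi_{jl}t_k)^2.
\]
For $l=2$ we have $s\in(3/2,2)$ and $\chi>0>\chi_2$, so the first square is positive. For $l=1$ and $l=3$ we have $s\in(4,5)$ and $s\in(5/8,3/4)$, respectively, and there $\chi_l\chi>\chi_{jl}\chi_{kl}>0$. The second square then vanishes only if $t_j=t_k=0$, in which case the first is positive. By Lemma~\ref{lem:stable}, this lossy grid is stable for all damping.

\subsection{Case 2}

Keep the network, and take $M=\frac16\diag(9,7,5)$ and $D=\frac16\diag(0,1,1)$. At $s=3$,
\[
\chi=-\tfrac18,\qquad\chi_1=-\tfrac32,\qquad\chi_{12}=-\chi_{13}=\tfrac14,\qquad t_1=0,\qquad t_2=t_3=\tfrac1{\sqrt{12}}.
\]
Then $p=0$ by \eqref{eq:p}. Thus $\pm\IU\sqrt3\in\cC(D)\setminus\cC(0)$, and monotonicity of a lossy grid depends on its inertias.

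Only one generator is undamped here. The example therefore contradicts the case $n=3$ of the theorem in \cite[Section 5.4]{GS} that excludes purely imaginary eigenvalues for such lossy systems. In Step 2(iv) of its proof \cite[Appendix E]{GS}, a product of two factors that differ in the lossy case is treated as a square. The monotonicity theorem of \cite{GS} is not affected.

\section{Conclusions}\label{sec:concl}

Whether monotonicity needs symmetry depends on the admissible damping. For symmetric $M$ and the whole PSD cone, $L$ must be symmetric apart from two degenerate families. For a finite spanning family of dampers, almost every symmetric system tolerates nonsymmetric perturbations, and the margin gives their admissible size up to a constant factor.

Several points remain open. We do not know the best dependence on $n$ in \eqref{eq:test}. The margin is a minimum over exponentially many submatrices and may be very small in large systems, so efficient lower bounds would be useful. The neighborhood in Theorem~\ref{thm:grid}(ii) comes from a compactness argument and is not explicit.

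\appendix

\section{Proof of Lemma~\ref{lem:pivot}}\label{app:pivot}

Choose $\alpha$ to maximize $|\det T[\alpha]|$, with $\det T[\emptyset]=1$. Partition $T$ according to $\alpha$ and its complement. Then $q=Xp$ with the symmetric matrix
\[
X=\begin{bmatrix}T_{11}^{-1}&-T_{11}^{-1}T_{12}\\-T_{21}T_{11}^{-1}&T_{21}T_{11}^{-1}T_{12}-T_{22}\end{bmatrix}.
\]
Up to the signs of some rows, $X$ is the principal pivot transform of $T$. Tucker's formula for its principal minors (see \cite{Tsat}) gives, for every index set $\alpha'$,
\[
|\det X[\alpha']|=\frac{|\det T[\alpha\,\triangle\,\alpha']|}{|\det T[\alpha]|}\le1,
\]
where $\triangle$ is the symmetric difference. Hence $|X_{jj}|\le1$ and $X_{jk}^2\le1+|X_{jj}X_{kk}|\le2$. It follows that $\|X\|\le\sqrt2\,m$. If $p=0$, then $q=0$ and so $z=0$. \qed

\section{Proof of Lemma~\ref{lem:zero}}\label{app:zero}

There are flats $F\subsetneq F'$ and a unit vector $x\perp F'$ with $g=Ax\in F$. Choose $b\in\cB$ in $F'\setminus F$, and let $\Pi$ project orthogonally onto $F^\perp$. Put $W=F^\perp\cap x^\perp$. For $y\in W$ and $\mu\in\R$, symmetry of $A$ gives $x^\top\Pi(Ay+\mu b)=g^\top y=0$. So the linear map $(y,\mu)\mapsto\Pi(Ay+\mu b)$ sends $W\times\R$ into $W$, and it has a nonzero null vector $(y,\mu)$. Here $y\ne0$ because $\Pi b\ne0$. Put $h=-(Ay+\mu b)\in F$.

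Let $H=\sum_{b_k\in F}b_kb_k^\top$, whose range is $F$, and let $H^+$ be its pseudoinverse. For $t>0$ define
\begin{gather*}
D_t=t^{-2}H+bb^\top+t^2\sum_kb_kb_k^\top,\\
x_t=x+t\mu\,\frac{\Pi b}{|\Pi b|^2}+t^3H^+h,\qquad y_t=y+tH^+g.
\end{gather*}
Then $D_t\in\cD_\cB$ and $D_t\succ0$. As $t\downarrow0$, we have $x_t\to x$, $y_t\to y$, and
\[
tD_ty_t\to g=Ax,\qquad-t^{-1}D_tx_t\to-h-\mu b=Ay.
\]
For small $t$, let $v_t=x_t+\IU ty_t$ and $A_t=A_{v_t,D_t}$. By definition, $A_tx_t=tD_ty_t$ and $A_ty_t=-t^{-1}D_tx_t$. Since $x$ and $y$ are linearly independent, $A_t\to A$.

Finally, $A_t$ is injective on the span of $x_t,y_t$, because $D_t\succ0$. An arbitrarily small change of $A_t$ on the orthogonal complement of this plane therefore makes it nonsingular, and it preserves $(A_t+\IU D_t)v_t=0$. \qed

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

At $s=0$, only $\alpha=\cN$ gives a singular submatrix. For connected $\alpha$, let
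\[
f_\alpha(z)=\det\bigl((L_0-\diag z)[\alpha]\bigr).
\]
This polynomial has degree one in each $z_j$ with $j\in\alpha$ and involves no other variable. A nontrivial factorization over $\C$ would split $\alpha$ into two nonempty parts, each factor depending only on the variables of its own part. Choose an edge $\{j,k\}$ between the parts. The coefficient of $\prod_{l\in\alpha\setminus\{j,k\}}z_l$ in $f_\alpha$ is
\[
\pm\bigl[((L_0)_{jj}-z_j)((L_0)_{kk}-z_k)-(L_0)_{jk}^2\bigr].
\]
It would be a polynomial in $z_j$ times a polynomial in $z_k$, which is impossible because $(L_0)_{jk}\ne0$.

The $f_\alpha$ are thus irreducible and pairwise nonproportional. The common real zeros of any two of them form an algebraic set of dimension at most $n-2$. The inertia vectors $(m_1,\dots,m_n)$ that have a positive multiple in one of these finitely many sets form a semialgebraic set of dimension at most $n-1$, which has measure zero. \qed

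\end{document}
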